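# A Short Proof of Equilibrium and Large-Population Exactness for Non-Preemptive Loads on a Single Bus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-bus market of Dahlin and Jain is revisited, in which price-taking non-preemptive loads buy energy from a generator and are paid for their flexibility. We give a short, self-contained proof of its central result: dual prices of the relaxed planning problem support a competitive equilibrium, and the relaxation is exact for an infinite population. The flexibility payments cancel against part of the activation price, which leaves one unknown price per time slot. A single price adjustment then shows that prices minimizing total surplus clear the market. No KKT conditions, duality theorem, separation theorem or law of large numbers is used. Renewable output is assumed positive, and the thermal cost need only be continuous, convex and nondecreasing. The same argument gives efficiency of all equilibria that obey the pricing rule, budget balance, and individual rationality net of the generator's fixed cost.

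**Index Terms.** Power system economics, non-preemptive loads, competitive equilibrium

## I. Introduction

Many electrical loads can be moved in time but cannot be paused once they are running. Such loads can follow renewable supply, yet their start decisions are binary, which makes them hard to price. Two questions arise. Are there prices at which every participant accepts an efficient relaxed schedule? Do these prices remain valid when each member of a large population must take a definite start time?

Efficient equilibria are known for loads differentiated by deadline [2], and a relaxation for non-preemptive loads is shown to be asymptotically optimal in [3]. The convexifying effect of a large population goes back to Aumann [4] and Starr [5]. General estimates for finite populations appear in [6] and [7].

The work nearest to ours is that of Dahlin and Jain [1], who answer both questions affirmatively in their Theorems 1 and 4. With $M$ loads and $T$ slots, they start from $(2M+1)T$ optimal multipliers, expand the Lagrangian, and match the planner's KKT conditions with those of three kinds of participant. The large population is handled by the law of large numbers. The matching can be shortened by the textbook saddle-point argument [8, Ch. 5], but that argument still obtains the multipliers from the strong duality theorem. Here all but $T$ multipliers are written down explicitly, and the remaining $T$ come from an elementary argument.

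Two of our ingredients are borrowed. Identity (8) below is the lost opportunity cost identity of convex hull pricing [9], [10]. The price adjustment in Lemma 1, together with its descent inequality, is one step of the method of multipliers of Hestenes and Powell, in Rockafellar's form for inequalities [11]–[13]. We use this step to prove existence. The elementary multiplier proofs in [14] and [15] are related, but pass through a sequence of penalized problems.

### A. Statement of Contributions

- We show that flexibility payments cancel from every consumer's problem, and give optimal flexibility prices in closed form in terms of the energy prices.
- We prove Theorem 1 of [1] for every optimal primal-dual pair, including the existence of such a pair. The only existence principle used is that a lower semicontinuous function attains its minimum on a compact set.
- We prove Theorem 4 of [1] by averaging, for every optimal schedule whose entries can be read as proportions. Such a schedule always exists. With $N$ replicas, rounding it down is exactly feasible and loses $O(1/N)$.
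- We deduce Theorems 2 and 5 of [1]. The former needs prices that obey the pricing rule, and the latter needs the generator's profit to be measured net of its fixed cost. Appendix A shows that neither condition can be dropped.

## II. Problem Formulation

There are $M\ge1$ loads and time slots $t=1,\dots,T$. Load $i$ has duration $\tau_i\in\{1,\dots,T\}$, power level $l_i>0$, utility $\overline U_i$, and disutility vectors $u_i^{dS},u_i^{dE}\in\mathbb R_+^T$. Renewable output is $g\in(0,\infty)^T$. Thermal output $q\in\mathbb R_+^T$ costs $\sum_t c(q_t)$, where $c:\mathbb R_+\to\mathbb R_+$ is continuous, convex and nondecreasing. This includes the smooth, strictly convex, increasing costs of [1].

We write $e_t$ for the $t$th unit vector, $\mathbf 1$ for the all-ones vector, and $v_+$ for the coordinatewise positive part of $v$. For a vector $x_i\in\mathbb R_+^T$ of start decisions, define the linear functions

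$$
a_{it}(x_i)=\sum_{r=\max\{1,t-\tau_i+1\}}^{t}x_{ir},\qquad
U_i(x_i)=\overline U_i\sum_{t=1}^{T-\tau_i+1}x_{it},
$$

$$
S_{it}(x_i)=\frac1{\tau_i}\sum_{s\le t}a_{is}(x_i),\qquad
E_{it}(x_i)=\frac1{\tau_i}\sum_{s\ge t}a_{is}(x_i).
$$

Here $a_{it}$ is the activity in slot $t$, while $S_{it}$ and $E_{it}$ are the shares of service delivered up to and from that slot. The excess demand is

$$h(q,x)=\sum_i l_i a_i(x_i)-g-q .$$

### A. Market Entity Problems

*1) Loads:* Given activation prices $p_i^{\rm con}$ and flexibility prices $p_i^S,p_i^E$, consumer $i$ minimizes

$$
C_i=p_i^{\rm con}\cdot x_i-U_i(x_i)+(u_i^{dS}-p_i^S)\cdot(\mathbf 1-y_i)+(u_i^{dE}-p_i^E)\cdot(\mathbf 1-z_i)
$$

over $x_i,y_i,z_i\ge0$, subject to

$$y_i=\mathbf 1-S_i(x_i),\qquad z_i=\mathbf 1-E_i(x_i).\tag{1}$$

*2) Generator:* Given energy prices $\lambda=p^{\rm gen}\in\mathbb R_+^T$, the generator maximizes $G(q)=\lambda\cdot(q+g)-\sum_t c(q_t)$ over $q\ge0$.

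*3) ISO:* The independent system operator minimizes $-\lambda\cdot h(q,x)$ over $q,x\ge0$, subject to $h(q,x)\le0$.

### B. The Social Planner's Problem

The planner minimizes

$$\sum_t c(q_t)+\sum_i\Big(u_i^{dS}\cdot(\mathbf 1-y_i)+u_i^{dE}\cdot(\mathbf 1-z_i)-U_i(x_i)\Big)\tag{2}$$

over $q,x,y,z\ge0$, subject to (1) and $h(q,x)\le0$. This is the relaxed problem (SPP-R), and its solutions are called *efficient*. The binary version of each problem above also requires $x_{it}\in\{0,1\}$.

In [1], the constraints (1) are first written with "$\le$" and then replaced by equalities. Since disutilities are nonnegative, this does not change the planner's optimal value. We follow the same convention.

## III. Convex Relaxation and Pricing

Equation (1) determines $y_i$ and $z_i$. Because $S_{it},E_{it}\le S_{iT}$, they are nonnegative exactly when $x_i$ belongs to

$$X_i=\{x_i\ge0:\ S_{iT}(x_i)\le1\}.$$

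Since $0<S_{iT}(e_t)\le1$, this set is compact and convex, and it contains $0,e_1,\dots,e_T$. Put $K=\mathbb R_+^T\times\prod_iX_i$. An allocation $w=(q,x)$ is *feasible* if $w\in K$ and $h(w)\le0$. Its cost (2) is

$$J(w)=\sum_tc(q_t)+\sum_if_i(x_i),\qquad f_i=u_i^{dS}\cdot S_i+u_i^{dE}\cdot E_i-U_i.\tag{3}$$

### A. Flexibility Prices

The Lagrangian $\mathcal L$ of [1] has multipliers $\lambda,\nu^S,\nu^E\ge0$. With $p_i^S=\tau_i\nu_i^S$ and $p_i^E=\tau_i\nu_i^E$, it is the sum of (2) and

$$\lambda\cdot h(q,x)+\sum_i\Big(p_i^S\cdot\big(S_i(x_i)-\mathbf 1+y_i\big)+p_i^E\cdot\big(E_i(x_i)-\mathbf 1+z_i\big)\Big).\tag{4}$$

The dual problem is to maximize $d=\inf_{q,x,y,z\ge0}\mathcal L$ over the multipliers. The *pricing rule* of [1] takes $p_{it}^{\rm con}$ to be the coefficient of $x_{it}$ in (4) (see also Appendix B). That is,

$$p_i^{\rm con}\cdot x_i=l_i\lambda\cdot a_i(x_i)+p_i^S\cdot S_i(x_i)+p_i^E\cdot E_i(x_i)\quad\text{for all }x_i.\tag{5}$$

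Define the linear function $B_i=f_i+l_i\lambda\cdot a_i$. Substituting (5) gives $\mathcal L=\sum_iC_i-G$ and

$$C_i=B_i(x_i)+(p_i^S-u_i^{dS})\cdot\big(S_i(x_i)-\mathbf 1+y_i\big)+(p_i^E-u_i^{dE})\cdot\big(E_i(x_i)-\mathbf 1+z_i\big).\tag{6}$$

The last two terms vanish under (1). Hence, *whatever the flexibility prices, consumer $i$ simply minimizes $B_i$ over $X_i$.* Only $\lambda$ remains to be found.

### B. Energy Prices

At prices $\lambda$, let $\pi_i=\max_{X_i}(-B_i)\ge0$ be the best net utility of consumer $i$. Let $\gamma=\sup_{q\ge0}G(q)$ be the generator's best profit, which may be infinite. Since $J+\lambda\cdot h=\sum_iB_i-G$, the total surplus is

$$\Pi(\lambda)=\gamma+\sum_i\pi_i=\sup_{w\in K}\big(-J(w)-\lambda\cdot h(w)\big),\tag{7}$$

and

$$J(w)+\Pi(\lambda)=\sum_i\big(B_i(x_i)+\pi_i\big)+\big(\gamma-G(q)\big)+\big(-\lambda\cdot h(w)\big).\tag{8}$$

For feasible $w$ and $\lambda\ge0$, every term on the right of (8) is nonnegative. We now show that they can all vanish together.

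**Lemma 1.** *There are $\lambda\ge0$ and a feasible $w$ with $J(w)+\Pi(\lambda)=0$.*

*Proof.* As a supremum of affine functions, $\Pi$ is lower semicontinuous. It is finite at $0$, because $J$ is bounded below on $K$. Taking $w=0$ in (7) gives $\Pi(\lambda)\ge\lambda\cdot g-J(0)$. Since $g>0$, the set $\{\lambda\ge0:\Pi(\lambda)\le\Pi(0)\}$ is compact, so $\Pi$ has a minimizer $\lambda$ on $\mathbb R_+^T$.

Let $w$ minimize

$$A(w)=J(w)+\tfrac12\big\|(\lambda+h(w))_+\big\|^2$$

over $K$. A minimizer exists because the $X_i$ are compact and raising $q_t$ above $\lambda_t+\sum_il_i\tau_i$ cannot lower $A$. Adjust the prices by the excess demand:

$$\mu=(\lambda+h(w))_+ .$$

Take $w'\in K$ and $0<\theta\le1$, and put $\delta=h(w')-h(w)$. The function $J$ is convex, $h$ is affine, and $((\alpha+\beta)_+)^2\le(\alpha_++\beta)^2$ for all real $\alpha,\beta$. Therefore

$$0\le A\big(w+\theta(w'-w)\big)-A(w)\le\theta\big(J(w')-J(w)+\mu\cdot\delta\big)+\tfrac12\theta^2\|\delta\|^2 .$$

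Dividing by $\theta$ and letting $\theta\to0$ shows that $w$ minimizes $J+\mu\cdot h$ over $K$. Thus $\Pi(\mu)=-J(w)-\mu\cdot h(w)$.

Each difference $\mu_t-\lambda_t=\max\{h_t(w),-\lambda_t\}$ lies between $0$ and $h_t(w)$. Consequently

$$\Pi(\lambda)\ \ge\ -J(w)-\lambda\cdot h(w)\ =\ \Pi(\mu)+(\mu-\lambda)\cdot h(w)\ \ge\ \Pi(\mu)+\|\mu-\lambda\|^2 .$$

Minimality of $\lambda$ forces $\mu=\lambda$, so $\max\{h_t(w),-\lambda_t\}=0$ for every $t$. Hence $h(w)\le0$ and $\lambda\cdot h(w)=0$, and $\Pi(\lambda)=\Pi(\mu)=-J(w)$. ∎

By Lemma 1 and the nonnegativity of (8), both of the following minima are attained, and

$$J^*:=\min_{w\text{ feasible}}J(w)=-\min_{\lambda\ge0}\Pi(\lambda).\tag{9}$$

## IV. Competitive Equilibrium and the Welfare Theorems

**Definition 1.** An allocation $(q,x)$, with $y,z$ given by (1), and prices $(p^{\rm con},p^S,p^E,\lambda)$ with $\lambda\ge0$ form a *competitive equilibrium* if, at those prices, the allocation solves the problem of each consumer, of the generator and of the ISO.

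An equilibrium allocation is feasible, since it meets every participant's constraints. The ISO's optimal value is $0$: its objective is nonnegative, and vanishes at $x_1=g/l_1$, $x_i=0$ for $i>1$, and $q=l_1a_1(x_1)-g\ge0$. So under (5), each term on the right of (8) is the amount by which one participant misses its optimum. For feasible $w$ and prices obeying (5), we conclude that

$$\text{competitive equilibrium holds}\iff J(w)+\Pi(\lambda)=0.\tag{10}$$

**Theorem 1** ([1, Theorem 1]). *Problem (SPP-R) and its dual have optimal solutions. Any optimal solution of (SPP-R), with the prices (5) derived from any optimal dual solution, is a competitive equilibrium. One optimal dual solution consists of any minimizer $\lambda$ of $\Pi$ on $\mathbb R_+^T$ and*

$$p_i^S=u_i^{dS}+\pi_ie_T,\qquad p_i^E=u_i^{dE}.\tag{11}$$

*Proof.* Restricting to points that satisfy (1) shows that

$$\inf_{x_i,y_i,z_i\ge0}C_i\le-\pi_i.\tag{12}$$

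Since $\mathcal L=\sum_iC_i-G$, it follows that $d\le-\Pi(\lambda)$.

The choice (11) gives equality in (12). Indeed, for nonzero $x_i\ge0$ we have $x_i/S_{iT}(x_i)\in X_i$, so $B_i(x_i)\ge-\pi_iS_{iT}(x_i)$ for all $x_i\ge0$. Then (6) reads

$$C_i=B_i(x_i)+\pi_i\big(S_{iT}(x_i)-1+y_{iT}\big)\ge-\pi_i .$$

For fixed $\lambda$, the largest value of $d$ is therefore $-\Pi(\lambda)$, attained at (11). Hence the dual optimum is attained as stated. Moreover, at every dual optimum, $\lambda$ minimizes $\Pi$ and (12) is an equality for each $i$. For such $\lambda$ and any efficient $w$, (9) gives $J(w)+\Pi(\lambda)=0$, and (10) applies. ∎

The converse is immediate.

**Theorem 2** (cf. [1, Theorem 2]). *Every competitive equilibrium whose prices obey (5) is efficient.*

*Proof.* By (10) and (9), $J(w)=-\Pi(\lambda)\le J^*$. ∎

Condition (5) is absent from the statement in [1], although the proof there relies on it. Without it the statement is false (Appendix A).

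## V. Replicated and Large Economies

In SPP($N$), load $i$ is replaced by $N$ replicas, each with its demand, utility and disutilities divided by $N$. Replica $n$ receives a binary schedule $x_{in}\in X_i\cap\{0,1\}^T$. In SPP($\infty$), the replicas form the interval $[0,1)$, schedules are measurable in $n$, and averages become integrals. As in [1], a replica's utility and payments are measured per unit mass, so its objective is $C_i$.

Entries of a schedule can be read as population proportions only if $\sum_tx_{it}\le1$ for all $i$. Call such a schedule *proper*. Any efficient schedule becomes proper when its *late* entries, those with $t>T-\tau_i+1$, are set to zero, because $S_{iT}(e_t)=1$ for all other $t$. It also stays efficient, since late starts earn no utility and deleting them raises neither demand nor disutility.

To *implement* a proper $x$ is to assign $e_t$ to a proportion $x_{it}$ of type $i$, and $0$ to the rest. An option with proportion zero is assigned to no one.

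**Theorem 3** (contains [1, Theorem 4]). *Let $(q^*,x^*)$ be efficient, with $x^*$ proper.*

*(a) Generating $q^*$ and implementing $x^*$ solves SPP($\infty$), at cost $J^*$.*

*(b) At the prices of Theorem 1, this allocation is a competitive equilibrium of the binary market with $N=\infty$. Every replica of type $i$ has net utility $\pi_i$.*

*(c) For finite $N$, generating $q^*$ and starting $\lfloor Nx_{it}^*\rfloor$ replicas of type $i$ in slot $t$ is feasible for SPP($N$). Both its cost and the optimal cost lie between $J^*$ and $J^*+\frac TN\sum_i|\overline U_i|$.*

*Proof.* For finite or infinite $N$, let $\bar x_i$ be the average schedule of type $i$. It lies in the compact convex set $X_i$. By linearity, the replicated cost is $J(q,\bar x)$ and the excess demand is $h(q,\bar x)$. Every feasible replicated allocation therefore costs at least $J^*$. Implementing $x^*$ gives $\bar x=x^*$, which proves (a).

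For (b), $x_i^*$ is a convex combination of the assigned options, with positive weights. The linear function $B_i$ is at least $-\pi_i$ at each option, and equals $-\pi_i$ at $x_i^*$ by Theorem 1. So it equals $-\pi_i$ at each assigned option, and every replica is at an optimum. The generator's problem is unchanged, and the ISO attains its lower bound $0$.

For (c), properness gives $\sum_t\lfloor Nx^*_{it}\rfloor\le N$, so there are enough replicas. The resulting average satisfies $0\le x_{it}^*-\bar x_{it}<1/N$. Demand and disutility do not increase, and $U_i$ changes by at most $T|\overline U_i|/N$. ∎

Part (b) also holds if the consumer's constraints (1) are written with "$\le$", as in the first formulation in [1]. This is because (12) is an equality at these prices.

## VI. Market Mechanism for a Large Population

In the mechanism FLEX-SCHED($\infty$) of [1], the planner collects the participants' data, solves (SPP-R), and posts the prices of Theorem 1. The price-taking participants submit the equilibrium quantities $(q^*,x^*)$, with $x^*$ proper. The generator produces $q^*$, and the planner implements $x^*$, choosing at random which replicas receive which option.

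**Theorem 4** (cf. [1, Theorem 5]). *For every realization of the assignment, FLEX-SCHED($\infty$) is efficient, budget balanced and individually rational. The generator's profit is measured relative to its unavoidable cost $Tc(0)$. In particular, the profit itself is nonnegative when $c(0)=0$.*

*Proof.* Efficiency is Theorem 3(a). By Theorem 3(b), each replica obtains $\pi_i\ge0$, the ISO's objective is $0$, and the generator earns $G(q^*)\ge G(0)\ge-Tc(0)$.

By (1) and (5), a replica's activation charge less its flexibility receipts is $l_i\lambda\cdot a_i(x_{in})$. Since $\lambda\cdot h(q^*,x^*)=0$, the net payments of all loads total

$$\lambda\cdot\sum_il_ia_i(x_i^*)=\lambda\cdot(q^*+g),$$

which is the generator's revenue. ∎

## VII. Conclusion

Under the pricing rule of [1], flexibility payments refund a surcharge contained in the activation price. The single-bus market thus reduces to $T$ energy prices, and one adjustment step shows that a minimizer of total surplus clears it. The statements about binary schedules then follow from linearity. We have not treated strategic participants or the two-bus extension discussed in [1].

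## References

[1] N. Dahlin and R. Jain, "Scheduling flexible non-preemptive loads in smart-grid networks," arXiv:2003.13220. Numbering follows the version marked as submitted November 5, 2020.

[2] E. Bitar and Y. Xu, "Deadline differentiated pricing of deferrable electric loads," arXiv:1407.1601.

[3] J. Qin et al., "Automatic power exchange for distributed energy resource networks: Flexibility scheduling and pricing," in *Proc. IEEE Conf. Decision and Control*, 2018.

[4] R. J. Aumann, "Existence of competitive equilibria in markets with a continuum of traders," *Econometrica*, vol. 34, 1966.

[5] R. M. Starr, "Quasi-equilibria in markets with non-convex preferences," *Econometrica*, vol. 37, 1969.

[6] M. Udell and S. Boyd, "Bounding duality gap for separable problems with linear constraints," arXiv:1410.4158.

[7] J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer and C. Wan, "Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution," arXiv:2204.02366.

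[8] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.

[9] P. R. Gribik, W. W. Hogan and S. L. Pope, "Market-clearing electricity prices and energy uplift," working paper, Harvard University, 2007.

[10] B. Hua and R. Baldick, "A convex primal formulation for convex hull pricing," arXiv:1605.05002.

[11] M. R. Hestenes, "Multiplier and gradient methods," *J. Optim. Theory Appl.*, vol. 4, 1969.

[12] M. J. D. Powell, "A method for nonlinear constraints in minimization problems," in *Optimization*, R. Fletcher, Ed. Academic Press, 1969.

[13] R. T. Rockafellar, "The multiplier method of Hestenes and Powell applied to convex programming," *J. Optim. Theory Appl.*, vol. 12, 1973.

[14] E. J. McShane, "The Lagrange multiplier rule," *Amer. Math. Monthly*, vol. 80, 1973.

[15] G. Haeser and D. O. Santos, "On the existence of Lagrange multipliers in nonlinear conic programming," Optimization Online, June 2026.

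## Appendix A: Why the Three Conditions Are Needed

The following examples satisfy all assumptions of [1]. Each has one load, with $l_1=1$ and zero disutilities. They are not used in the proofs.

*The pricing rule in Theorem 2.* Take $T=\tau_1=g_1=\overline U_1=1$ and $c(q)=q^2$. Set $p^{\rm con}=2$ and all other prices to zero. Then $(q,x)=(0,0)$ is an equilibrium with cost $0$, whereas $(0,1)$ is feasible with cost $-1$.

*Properness in Theorem 3.* Take $T=\tau_1=2$, $g=(\frac14,2)$, $\overline U_1=\frac12$ and $c(q)=q^2$. Then $x_1=(\frac12,1)$ with $q=(\frac14,0)$ is efficient. Its entries sum to $\frac32$, so they cannot be proportions.

*The fixed cost in Theorem 4.* Take $T=\tau_1=\overline U_1=1$, $g_1=2$ and $c(q)=1+q^2$. Renewable energy is always in surplus, so the equilibrium energy price is $0$ and the generator's profit is $-1$.

## Appendix B: The Expanded Activation Price

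Equations (12) and (13) of [1] expand the coefficient in (5). The weight of $\nu_{is}^E$ in $p_{it}^{\rm con}$ is

$$\tau_iE_{is}(e_t)=\min\{T-t+1,\ \tau_i,\ \tau_i-(s-t),\ T-s+1\}$$

for $s\le\min\{T,t+\tau_i-1\}$. The expansion printed in [1] omits the last argument of this minimum. It therefore agrees with (5) except at late starts, where it may be larger.

Theorems 1, 3 and 4 hold with the printed prices as well. At a dual optimum, (12) is an equality, so an efficient allocation minimizes $C_i$ over all $x_i,y_i,z_i\ge0$. If it uses a late start $t$, the coefficient $p_{it}^{\rm con}$ of $x_{it}$ in $C_i$ must be zero. For late $t$ we have $E_{is}(e_t)>0$ for every $s$, so (5) forces $p_i^E=0$, and the two formulas coincide for that load. The printed formula thus raises only the prices of unused starts. The allocation remains optimal for each consumer, and no payment changes.
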